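\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\tm}{\tilde{\mathbf{m}}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Polynomial-Time Recovery of Group Sparse Signals with Random Signs from Randomly Corrupted Measurements under a Minimum Distance Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of an $n\times L$ matrix $Y$ with at most $k$ nonzero rows from $M=[A_1y_1,\dots,A_Ly_L]+S$, where the $A_i$ are known $m\times n$ matrices and $S$ contains gross errors. We show that, with enough channels, incoherence and conditioning can be replaced by a purely combinatorial condition: each $A_i$ maps every nonzero $Ck$-sparse vector to a vector with at least $Ck^2\log(4mnL)$ nonzero entries. Suppose that the nonzero entries of $Y$ and $S$ have independent random signs, and that up to $1\%$ of each column of $M$ is corrupted at uniformly random locations. Then a polynomial-time algorithm recovers all but $O(k\log n)$ columns of $Y$ exactly, with high probability. It recovers all of $Y$ if every nonzero row has at least $Ck\log n$ nonzero entries. The matrices, the row support and all magnitudes are otherwise arbitrary. For Gaussian rows with arbitrary nonsingular covariances, $m=O(k+\log(nL))$ suffices, and the $1\%$ of errors may be adversarial within each channel.
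\end{abstract}

\section{Introduction}

Let $Y=[y_1,\dots,y_L]\in\R^{n\times L}$ have at most $k$ nonzero rows. We observe
\begin{equation}\label{model}
M=[\m_1,\dots,\m_L]=[A_1y_1,\dots,A_Ly_L]+S,
\end{equation}
where each $A_i\in\R^{m\times n}$ is known and $S=[s_1,\dots,s_L]$ is an unknown sparse matrix whose entries may be arbitrarily large. We call $(A_i,\m_i)$ the $i$-th \emph{channel}. This paper asks what the sensing matrices must satisfy for $Y$ to be recoverable exactly in polynomial time.

\subsection{From Robust Group Lasso to Arbitrary Sensing Matrices}

Sparse recovery under gross errors is usually done by minimizing a sum of two norms. For one channel, Wright and Ma \cite{WM} analyzed this approach for Gaussian designs, and Li \cite{Li} and Nguyen and Tran \cite{NT} for randomly sampled incoherent systems. Wei, Ling and Han \cite{WLH} studied \eqref{model} through the robust group lasso, which minimizes $\|Y\|_{2,1}+\lambda\|S\|_1$. Their aim was a guarantee for as wide a class of sensing matrices as possible. They assume random signs, and i.i.d.\ rows with incoherence $\mu$ and condition number $\kappa$, in the spirit of \cite{KG}. Their theorem asks for $m\gtrsim\mu\kappa k\log^2n$ and allows $O(m/\mu)$ errors in the whole of $M$.

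The parameters $\mu$ and $\kappa$ may be exponentially large when the problem is perfectly identifiable, as with Cauchy matrices or strongly correlated features. They are hard to remove. Sparse solutions of general linear systems are NP-hard to find \cite{Nat}, and ill-conditioned sparse regression is poorly understood even without gross errors \cite{KKMR,CMS}.

Identifiability itself is a matter of supports. It asks that $A_ih$ have enough nonzero entries for every nonzero sparse $h$, as in the minimum distance of a code. We show that in the random-sign model of \cite{WLH}, with enough channels, a polynomial lower bound on this distance already gives efficient recovery.

\subsection{Contribution and Paper Organization}

Our main result, Theorem \ref{main}, gives exact recovery for deterministic matrices under the distance condition alone. It tolerates a constant fraction of randomly located errors, with random signs, in every channel. Theorem \ref{gauss} reduces the number of measurements to $O(k+\log(nL))$ for Gaussian rows with arbitrary nonsingular covariances, and allows adversarial errors. The decoder is not the robust group lasso. It passes through the channels once, learning weights on the columns, and preconditions each channel according to the current weights.

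Section \ref{sec:main} states the results. Section \ref{sec:scores} gives a sufficient condition for recovery in terms of scores computed from a single channel (Theorem \ref{reduction}). Section \ref{sec:construct} constructs such scores (Theorem \ref{scores}) from a preconditioning lemma and a stability lemma. Section \ref{sec:conclusion} concludes, and the appendices contain the remaining proofs.

\subsection{Notations}

The set of nonzero rows of $Y$ is $T$, and $\Omega_i=\supp s_i$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_0$ for the number of nonzero entries. For $P\succeq0$, let $\langle a,h\rangle_P=a^\top Ph$ and $\|h\|_P^2=\langle h,h\rangle_P$. Subscripted sets denote restrictions: $v_B$ is a subvector, $H_{BB}$ a principal submatrix, and $A_\C$ a set of columns. The columns of $A$ are $a_j$, and $r$ always indexes the $m$ measurements. The map $\psi_\tau$ clips every coordinate to $[-\tau,\tau]$. Logarithms are natural, and
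\[
\ell=\lceil\log(4mnL)\rceil .
\]

\section{Main Result of Exact Recovery}\label{sec:main}

\subsection{Assumptions and Main Result}

\begin{assumption}[Distance $d$ at sparsity $K$]\label{a:dist}
For every $i$ and every nonzero $h\in\R^n$ with $\|h\|_0\le K$, we have $\|A_ih\|_0\ge d$.
\end{assumption}

\begin{assumption}[Signal]\label{a:sig}
The entries of $Y$ have arbitrary fixed magnitudes, and $|T|\le k$. The signs of the nonzero entries are independent and uniform.
\end{assumption}

\begin{assumption}[Errors]\label{a:err}
The vector of magnitudes $|s_i|$ has any distribution under which $\Omega_i$ is uniform among the subsets of some fixed size at most $m/100$. The signs of the nonzero entries of $S$ are uniform. The $L$ magnitude vectors and all signs of $Y$ and $S$ are mutually independent.
\end{assumption}

Let $b\ge1$ be such that all nonzero entries of $Y$ and all nonzero minors of the $A_i$ have absolute value in $[2^{-b},2^b]$. The decoder is given $k$ and $b$. \emph{Polynomial time} means $\mathrm{poly}(m,n,L,b)$ steps, each an arithmetic operation or the solution of a linear or convex quadratic program. For rational data, the decoder of Theorem \ref{main} is also polynomial in the bit model. The number $b$ affects only the running time.

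\begin{theorem}\label{main}
There are absolute constants $C,C_0$ and a deterministic polynomial-time algorithm with the following property. Let $L_0=\lceil C_0k\log n\rceil$. Suppose that Assumptions \ref{a:dist}--\ref{a:err} hold with
\[
K\ge Ck,\qquad d\ge Ck^2\ell .
\]
Then, with probability at least $1-1/n$:
\begin{enumerate}[i)]
\item one pass through the channels recovers all but at most $L_0$ of the pairs $(y_i,s_i)$ exactly;
\item if every nonzero row of $Y$ has more than $2L_0$ nonzero entries, a second pass recovers $Y$ and $S$ exactly.
\end{enumerate}
\end{theorem}

The distance condition is easy to meet. The following corollary is proved in Appendix \ref{app:cor}.

\begin{corollary}\label{cor}
Let $K=\lceil Ck\rceil$, and let $C'$ be a sufficiently large absolute constant. Under Assumptions \ref{a:sig} and \ref{a:err}, conclusions i) and ii) hold with probability at least $1-2/n$ in each of the following cases.
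\begin{enumerate}[a)]
\item All square submatrices of the $A_i$ of order at most $K$ are nonsingular, and $m\ge C'k^2\ell$.
\item The rows of $A_i$ are i.i.d.\ from a distribution with $\Pr\{\langle a,h\rangle\ne0\}\ge p$ for every nonzero $K$-sparse $h$, and $m\ge C'k^2\ell/p$.
\item The rows of $A_i$ are i.i.d., $\Sigma_i=\E aa^\top$ is invertible, $\|a\|_\infty^2\le\mu$, $\|\Sigma_i^{-1}a\|_\infty^2\le\mu$, and $m\ge C'\mu k^3\ell$.
\end{enumerate}
In b) and c) the matrices are independent of each other and of $(Y,S)$. In these two cases the errors may instead have fixed magnitudes and fixed supports of size at most $m/100$, with random signs.
\end{corollary}

\begin{theorem}\label{gauss}
Let the $A_i$ be independent of each other and of $Y$, with i.i.d.\ rows $N(0,\Sigma_i)$, where the $\Sigma_i\succ0$ are arbitrary and unknown. Let Assumption \ref{a:sig} hold. Let $s_i$ be any function of $(A_i,y_i)$ with $\|s_i\|_0\le m/100$. If $m\ge C(k+\log(nL))$, a randomized polynomial-time algorithm achieves i) and ii) of Theorem \ref{main} with probability at least $1-1/n$. Here eigendecompositions and draws of random orthogonal matrices also count as steps.
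\end{theorem}

\subsection{Interpretations of Theorem \ref{main} and Relations to Previous Works}

Assumption \ref{a:dist} says nothing about the size of any entry, angle or singular value. Case a) of Corollary \ref{cor} includes all Cauchy matrices and all Vandermonde matrices with distinct positive nodes. Case b) includes every distribution with a density, with $p=1$. Case c) is the class of \cite{WLH}, now with no dependence on $\kappa$ and with $mL/100$ errors in total. Some distance condition is unavoidable: if a column $a_j$ with $j\in T$ has only $O(1)$ nonzero entries, they are all corrupted with constant probability.

The generality has a price. For incoherent, well-conditioned ensembles, the bounds of \cite{Li,NT,WLH} are nearly linear in $k$ and need no lower bound on $L$. Theorem \ref{main} does not supersede them in that regime. Our constants are explicit but far too large for practice.

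Two earlier results are closest to ours. Chandrasekaran, Meka and Stavropoulos \cite{CMS} treat arbitrary designs in a single channel. They need a uniformly random support and sub-Gaussian noise, they bound the prediction error, and their sample size depends weakly on the condition number. Diakonikolas, Park and Tzamos \cite{DPT} achieve exact regression for general covariate distributions under randomly located errors of arbitrary value. They do not use sparsity, and they need $\tilde O(n^3)$ samples.

For several channels, subspace methods \cite{LBJ} need no conditioning in the noiseless full-rank case, but they rely on a common sensing matrix and uncorrupted data. Distributed compressive sensing \cite{Baron} allows different matrices, taken to be Gaussian. We know of no earlier polynomial-time guarantee under gross errors, with $m<n$, that assumes only a distance condition.

Several ingredients come from elsewhere.
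\begin{itemize}
\item The weight update follows Littlestone \cite{Lit} and Clarkson \cite{Cla}.
\item The preconditioner extends the radial isotropic position of Barthe \cite{Bar} and Forster \cite{For}, which was applied to robust estimation in \cite{HM,DPT}.
\item Treating a small set of columns without penalty appears in \cite{CMS}.
\item Our two convex programs are forms of Huber's estimator \cite{Hub} and the Dantzig selector \cite{CT}.
\end{itemize}
The main new ingredients are Lemma \ref{precond}, which balances rows and columns together while letting each column discount its own largest entries, and the two tests built on it.

\subsection{Measure Concentration Inequalities}

\begin{lemma}\label{chernoff}
Let $X_1,\dots,X_m\succeq0$ be $q\times q$ matrices with $\sum_rX_r\preceq I$ and $\|X_r\|\le B$. Let $\Omega$ be a uniform subset of a fixed size at most $m/100$. Then
\[
\Pr\Big\{\Big\|\sum_{r\in\Omega}X_r\Big\|>0.03\Big\}\le q\,e^{-1/(400B)} .
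\]
\end{lemma}

\begin{IEEEproof}
The matrix Chernoff bound for sampling without replacement \cite[Theorem 2.2]{Tro} bounds the probability of exceeding $x>\nu$ by $q(e\nu/x)^{x/B}$, where $\nu$ is the norm of the expected sum. Here $\nu\le0.01$ and $x=0.03$.
\end{IEEEproof}

\begin{lemma}\label{pz}
Let $X$ be a sum of fixed vectors with independent uniform signs. Then $\E\|X\|^4\le3(\E\|X\|^2)^2$, and for $0<\gamma<1$,
\[
\Pr\{\|X\|^2\ge\gamma\,\E\|X\|^2\}\ge(1-\gamma)^2/3 .
\]
\end{lemma}

The first bound follows by expansion, and the second by the Paley--Zygmund inequality.

\begin{lemma}\label{levy}
Let $s$ have fixed magnitudes and independent uniform signs. For every fixed $a$,
\[
\Pr\{\exists\,\tau>0:\ |\langle a,\psi_\tau(s)\rangle|>\lambda\tau\|a\|\}\le4e^{-\lambda^2/2}.
\]
\end{lemma}

\begin{IEEEproof}
Order the coordinates by decreasing $|s_r|$. Then $\psi_\tau(s)/\tau$ is a convex combination of $0$ and the initial segments of $\sgn(s)$. Apply L\'evy's maximal inequality and Hoeffding's inequality.
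\end{IEEEproof}

\section{Scores as a Sufficient Condition for Recovery}\label{sec:scores}

Put $N=2\cdot10^9k$. A \emph{weight vector} is a positive $c\in\R^n$ with $\sum_jc_j=N$. Its \emph{candidate set} is
\[
\C=\{j:c_j\ge1/2\},\qquad |\C|\le2N .
\]
A \emph{scoring rule} receives a weight vector and one channel $\m=Ay+s$. It returns an estimate $\hat y$ and scores $z\in[0,1]^n$ that vanish on $\C$. For every fixed weight vector it must satisfy the following.
\begin{itemize}
\item[(S1)] Always, $\sum_jc_jz_j\le5$.
\item[(S2)] If $\supp y\subseteq\C$, then $\hat y=y$ and $z=0$ with probability at least $1-1/(4nL)$.
\item[(S3)] If $\supp y\not\subseteq\C$, then $\sum_{j\in T}z_j\ge10^{-6}$ with probability at least $1/50$.
\end{itemize}
So a channel that cannot yet be decoded points toward $T$, while pointing toward little weight overall.

\begin{theorem}\label{reduction}
Suppose that the channels are independent and each admits a scoring rule. Then $2L$ calls to these rules achieve i) and ii) of Theorem \ref{main}, with $C_0=10^9$ and probability at least $1-1/n$.
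\end{theorem}

\begin{IEEEproof}
Start with $c_j=N/n$. If $n\le2N$, every index is a candidate and (S2) finishes the proof. So assume $n>2N$. For $i=1,\dots,L$, call the rule on channel $i$, record $\hat y_i$, and update
\[
c_j\leftarrow\frac{c_j(1+z_j)}{1+N^{-1}\sum_lc_lz_l}.
\]
The total weight stays $N$. Only weights below $1/2$ can grow, and at most by a factor $2$, so $c_j\le1$ throughout. Hence $\Phi=\sum_{j\in T}\log c_j$ is always nonpositive. It starts at no less than $-k\log n$.

Call a channel \emph{open} if $\supp y_i\not\subseteq\C$ when it is reached. This event, like the current weights, is determined by earlier channels. By (S2), except with probability $1/(4n)$, every channel that is not open is decoded correctly and leaves the weights unchanged. By (S1), an open channel increases $\Phi$ by at least
\[
\tfrac12\sum_{j\in T}z_j-5k/N .
\]

By (S3) and the Azuma--Hoeffding inequality, the probability that there are $L_0$ open channels, and that fewer than $L_0/100$ of the first $L_0$ have $\sum_{j\in T}z_j\ge10^{-6}$, is at most $e^{-2L_0/10^4}\le1/(4n)$. Outside these two events, $L_0$ open channels would increase $\Phi$ by at least
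\[
L_0\,(5\cdot10^{-9}-2.5\cdot10^{-9})>k\log n,
\]
which is impossible. This proves i).

Under the hypothesis of ii), it follows that $T$ is exactly the set of indices that occur in the supports of more than $L_0$ of the $\hat y_i$. Give weight $1$ to these indices and spread the remaining weight equally over the others. This weight vector depends only on $T$, and its candidate set is $T$. By (S2), a second pass decodes every channel except with probability $1/(4n)$.
\end{IEEEproof}

\section{Construction of Scores}\label{sec:construct}

By Theorem \ref{reduction}, the next theorem implies Theorem \ref{main}. Set
\begin{equation}\label{params}
t=2400\,\ell,\quad \lambda=\lceil3\sqrt\ell\,\rceil,\quad
\beta=\big\lceil2\lambda\sqrt{6N}+4\sqrt{2kt}\,\big\rceil,\quad \theta=2^{-90}\beta^{-2}.
\end{equation}
Then $\beta^2=O(k\ell)$ and $\theta\le1/t$.

\begin{theorem}\label{scores}
Under Assumptions \ref{a:dist}--\ref{a:err} with $K=4N$ and $d=4N/\theta=O(k^2\ell)$, there is a deterministic polynomial-time scoring rule.
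\end{theorem}

Fix a channel and a weight vector. From now on $j$ ranges over the indices outside $\C$. We round these $c_j$ up to multiples of $1/n$, which only makes (S1) harder. Thus $1/n\le c_j\le1$ and $\sum_jc_j\le2N$.

Without errors, a radial isotropic position would suffice. In a metric $P$ where the columns are unit vectors and their weighted second moment is bounded, the squared cosines between $\m$ and the columns satisfy (S1). Random signs prevent cancellation, which gives (S3).

With errors this fails. A column may be concentrated on one measurement in that metric. Its contribution then looks like an error, and whatever identifies it lies at an arbitrarily smaller scale. The following lemma, proved in Appendix \ref{app:precond}, removes such peaks separately for each column.

\begin{lemma}[Preconditioning]\label{precond}
From $A$ and $c$ one can compute, in polynomial time, positive rescalings of the rows and columns of $A$, a matrix $P$, vectors $w_j$, and diagonal matrices $\Lambda_j\succeq I$ with the following properties. Let
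\[
H=I-P,\qquad g_j=(\Lambda_j-I)w_j,\qquad \pi_{jr}=\Lambda_{jr}w_{jr}^2,
\]
where $\Lambda_{jr}$ is the $r$-th diagonal entry of $\Lambda_j$. For the rescaled $A$:
\begin{itemize}
\item[(P1)] $0\preceq P\preceq I$, $PA_\C=0$, $w_j=P(a_j-g_j)$, $\langle w_j,a_j\rangle=1$, and $\sum_r\pi_{jr}\le1$;
\item[(P2)] $\sum_jc_jw_jw_j^\top\preceq4P$;
\item[(P3)] $H_{rr}+\sum_jc_j\pi_{jr}\le2\theta$ for every $r$;
\item[(P4)] $\tr H\le6N$;
\item[(P5)] $\pi_{jr}\le2/t$, and for each $j$ at most $2t$ of the $\Lambda_{jr}$ exceed $1$.
\end{itemize}
\end{lemma}

We rescale $\m$, $s$ and $y$ accordingly. This changes no support or sign. Write $\pi_j(B)=\sum_{r\in B}\pi_{jr}$. By (P1), $\|w_j\|\le1$ and
\begin{equation}\label{norm}
\|a_j-g_j\|_P^2=1-\sum_r(\Lambda_{jr}-1)w_{jr}^2\le1 .
\end{equation}

The rule uses a grid of consecutive powers of two. The grid has polynomial length and is specified in Appendix \ref{app:precond}.

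\begin{enumerate}
\item Let $\hat y$ minimize $\|\m-Ax\|_1$ over vectors $x$ supported on $\C$.
\item For each $\tau$ in the grid, compute
\begin{align}
\hat s^\tau&\in\arg\min_e\ \tfrac12\|\m-e\|_P^2+\tau\|e\|_1,\label{huber}\\
h^\tau&\in\arg\min_h\ \big\{\|h\|_P:\ |\langle w_j,\m-\hat s^\tau-h\rangle|\le\lambda\tau\ \text{ for all }j\big\}.\label{dantzig}
\end{align}
\item \emph{Peak test.} Let $Z(\tau)$ consist of the $j$ with $\pi_j(\supp\hat s^{\tau'})\ge0.05$ for some grid point $\tau'\ge\tau$. Let $Z$ be the largest of these nested sets that has weight at most $1$, or the empty set if there is none.
\item \emph{Correlation test.} Let $\hat\tau$ be the largest grid point with $\|h^\tau\|_P\ge10^5\beta\tau$, and put $h=h^{\hat\tau}$.
\item Return
\[
z_j=\max\big\{\mathbf 1_{j\in Z},\ \langle w_j,h\rangle^2/\|h\|_P^2\big\},
\]
where the second term is $0$ if $\hat\tau$ does not exist.
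\end{enumerate}

By \eqref{norm} and the Cauchy--Schwarz inequality, $z_j\le1$. By (P2), $\sum_jc_jz_j\le1+4$. This proves (S1).

To analyze the rule, let $T'=\supp y\setminus\C$, and let $x$ be the restriction of the rescaled $y$ to $T'$. Define
\begin{equation}\label{decomp}
g=s+\sum_{j\in T'}x_jg_j,\quad \tm=\m-g,\quad v=P\tm=\sum_{j\in T'}x_jw_j,\quad q=\sum_{j\in T'}x_j\Lambda_jw_j .
\end{equation}
Then $v+g=q+s$ and $\|v\|\le\|\tm\|_P$. Let $R=\bigcup_{j\in T'}\{r:\Lambda_{jr}>1\}$, so that $|R|\le2kt\le\beta^2$. Put
\[
\xi^\tau=\psi_\tau(s),\qquad B_\tau=\Omega\cup R\cup\{r:|v_r|>\tau/2\}.
\]
Let $\mathcal E$ be the event that, for all $j$ and all $\tau>0$,
\begin{equation}\label{good}
\|H_{\Omega\Omega}\|\le0.03,\quad \pi_j(\Omega)\le0.03,\quad
|\langle w_j,\xi^\tau\rangle|\le\lambda\tau,\quad \|H^{1/2}\xi^\tau\|\le\lambda\tau\sqrt{6N}.
\end{equation}

To bound its probability, apply Lemma \ref{chernoff} to the outer products of the columns of $H^{1/2}$ and to the numbers $\pi_{jr}$. Apply Lemma \ref{levy} to the $w_j$ and to the rows of $H^{1/2}$. With (P3)--(P5), this gives
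\begin{equation}\label{probE}
\Pr(\mathcal E^c)\le(m+n)(e^{-3\ell}+4e^{-4\ell})\le e^{-\ell}/2\le0.001 .
\end{equation}

The next lemma shows that \eqref{huber} clips the errors and the peaks, and disturbs little else.

\begin{lemma}[Stability]\label{stable}
Suppose that $\mathcal E$ holds and $\|\tm\|_P\le2^{40}\beta\tau$. Put $B=B_\tau$ and $f=g-\hat s^\tau$. Then:
\begin{enumerate}[a)]
\item $2\theta|B\setminus\Omega|\le0.02$;
\item $\supp\hat s^\tau$ lies in $B$ and contains every $r\notin\Omega$ with $|q_r|\ge2\tau$;
\item $f-\xi^\tau$ is supported on $B$, and $\|f-\xi^\tau\|\le\beta\tau+1.1\|v_B\|$;
\item $h_0=\tm+f-\xi^\tau$ is feasible in \eqref{dantzig}.
\end{enumerate}
\end{lemma}

Lemma \ref{stable} is proved in Appendix \ref{app:stable}. Appendix \ref{app:scores} then verifies (S2) and (S3), which completes the proof of Theorem \ref{scores}.

\section{Conclusion}\label{sec:conclusion}

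With random signs, randomly located errors and order $k\log n$ channels, a minimum distance condition suffices for exact polynomial-time recovery of a group sparse signal. A constant fraction of every channel may be corrupted. We do not know whether distance $k^2\ell$ can be reduced to nearly $k$, or whether the signs of the errors can be arbitrary for general matrices. We make no claim for a single channel or for additional dense noise.

\appendices

\section{Proof of Lemma \ref{precond}}\label{app:precond}

\noindent\textcircled{1} \textbf{A potential function.}
For $\Gamma\succ0$ define
\[
\Gamma^\sharp=\lim_{\gamma\to\infty}(\Gamma+\gamma A_\C A_\C^\top)^{-1},\qquad
\delta(\Gamma)=\lim_{\gamma\to\infty}\gamma^{-|\C|}\det(\Gamma+\gamma A_\C A_\C^\top).
\]
The columns of $A_\C$ are independent, so
\begin{align*}
\Gamma^\sharp&=\Gamma^{-1}-\Gamma^{-1}A_\C(A_\C^\top\Gamma^{-1}A_\C)^{-1}A_\C^\top\Gamma^{-1},\\
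\delta(\Gamma)&=\det\Gamma\cdot\det(A_\C^\top\Gamma^{-1}A_\C).
\end{align*}
Thus $\Gamma^\sharp a$ is the unique $w\perp\operatorname{span}A_\C$ with $\Gamma w-a\in\operatorname{span}A_\C$. Also $\Gamma^\sharp\preceq\Gamma^{-1}$, $\Gamma^\sharp\Gamma\Gamma^\sharp=\Gamma^\sharp$ and $\tr(\Gamma^\sharp\Gamma)=m-|\C|$.

Passing to the limit in the usual facts for inverses and determinants shows that $\Gamma\mapsto\Gamma^\sharp$ reverses order, and that $\log\delta$ is concave with gradient $\Gamma^\sharp$. It also gives, whenever $\Gamma+\eta vv^\top\succ0$,
\begin{equation}\label{rankone}
\delta(\Gamma+\eta vv^\top)=\delta(\Gamma)(1+\eta v^\top\Gamma^\sharp v),\qquad
(\Gamma+\eta vv^\top)^\sharp=\Gamma^\sharp-\frac{\eta\,\Gamma^\sharp vv^\top\Gamma^\sharp}{1+\eta v^\top\Gamma^\sharp v}.
\end{equation}

A \emph{state} consists of $G\succeq0$ and diagonal matrices $D\succeq I$ and $\Lambda_j\succeq I$. Put $\Gamma=G+D$ and $\Gamma_j=G+D\Lambda_j$. Before rescaling, write
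\[
P=\Gamma^\sharp,\quad w_j=\Gamma_j^\sharp a_j,\quad \sigma_j^2=\langle w_j,a_j\rangle,\quad
\pi_{jr}=\frac{D_r\Lambda_{jr}w_{jr}^2}{\sigma_j^2},\quad H_{rr}=1-D_rP_{rr}.
\]
Here $\sigma_j>0$ by Assumption \ref{a:dist}. Define
\[
\Psi=\log\delta(\Gamma)-(1-\theta)\log\det D+\sum_jc_j\Big(\log\sigma_j^2+\frac1t\log\det\Lambda_j\Big).
\]
We start from $G=0$ and $D=\Lambda_j=I$. There $\Psi\le4N\log(m4^b)$, by Hadamard's inequality.

\medskip\noindent\textcircled{2} \textbf{The potential is at least $-b\log4$.}
The potential is affine in $c$, and $c$ is a convex combination of indicators of sets $J$ with $|J|\le2N$. So it suffices to treat one such indicator. Let
\[
\Delta=D\prod_{j\in J}\Lambda_j,\qquad \bar\Gamma=G+\Delta,\qquad X=A_{\C\cup J}.
\]
The matrix $\bar\Gamma$ dominates $\Gamma$ and every $\Gamma_j$ with $j\in J$. Hadamard's inequality for the Schur complement therefore gives
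\begin{equation}\label{had}
\det(X^\top\bar\Gamma^{-1}X)\le\det(A_\C^\top\Gamma^{-1}A_\C)\prod_{j\in J}\sigma_j^2 .
\end{equation}

Delete the $d-1$ rows with the largest $\Delta_r$. By Assumption \ref{a:dist}, what remains of $X$ has full column rank. Choose among the remaining rows a set $V$ such that the corresponding square submatrix $X_V$ is nonsingular. Each $r\in V$ has $\log\Delta_r\le d^{-1}\log\det\Delta$, and $|V|\le4N=\theta d$. Hence $\det\Delta_{VV}\le(\det\Delta)^\theta$.

A principal minor of a matrix $\succeq I$ is at most its determinant. Therefore
\[
\det\bar\Gamma_{VV}\le\det\Delta_{VV}\cdot\det(I+G^{1/2}\Delta^{-1}G^{1/2})\le(\det\Delta)^\theta\,\frac{\det\Gamma}{\det D}.
\]
Moreover $X^\top\bar\Gamma^{-1}X\succeq X_V^\top(\bar\Gamma_{VV})^{-1}X_V$. Combining these bounds with \eqref{had} gives
\[
\log\delta(\Gamma)-\log\det D+\theta\log\det\Delta+\sum_{j\in J}\log\sigma_j^2\ge\log(\det X_V)^2 .
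\]
Since $\theta\le1/t$, the left side is at most $\Psi$. The right side is at least $-b\log4$.

\medskip\noindent\textcircled{3} \textbf{Five descent moves.}
Apply \eqref{rankone} to $\Gamma_j$, with $v$ equal to $(D_r\Lambda_{jr})^{1/2}$ times the $r$-th basis vector. Then $v^\top\Gamma_j^\sharp v\le1$. So multiplying $D_r\Lambda_{jr}$ by $4$, $2$ or $1/2$ multiplies $\sigma_j^2$ by at most $1-\frac34\pi_{jr}$, $1-\frac12\pi_{jr}$ or $1+\pi_{jr}$, respectively. We perform the following moves as long as one applies.
\begin{enumerate}
\item Suppose $\sum_jc_j\langle w_j,v\rangle^2/\sigma_j^2>4v^\top Pv$ for some $v$. Then $v^\top Pv>0$, since every $w_j$ is orthogonal to $\ker P$. Replace $v$ by $\Gamma Pv$, which changes neither side. Scale it so that $\alpha=v^\top Pv\in[1/4,1]$, and add $vv^\top$ to $G$. Since $v^\top\Gamma_j^\sharp v\le1$, the potential changes by at most $\alpha-2\alpha\le-1/4$.
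\item If $H_{rr}+\sum_jc_j\pi_{jr}>2\theta$, multiply $D_r$ by $4$. The change is at most
\[
\log\big(1-\tfrac34H_{rr}\big)+\theta\log4-\tfrac34\sum_jc_j\pi_{jr}\le-\theta/10 .
\]
\item If $\tr(PG)>4N$, halve $G$. By concavity, $\log\delta(\Gamma)$ drops by at least $2N$. Each $\sigma_j^2$ at most doubles. The change is at most $-2N+2N\log2$.
\item If $\pi_{jr}>2/t$, double $\Lambda_{jr}$. The change is at most $c_j(\log2-1)/t$.
\item If $\Lambda_{jr}>1$ and $\pi_{jr}<1/(2t)$, halve $\Lambda_{jr}$. The change is at most $c_j(\frac12-\log2)/t$.
\end{enumerate}
Every move lowers $\Psi$ by at least $\theta/(10n)$. So the process stops after polynomially many moves.

\medskip\noindent\textcircled{4} \textbf{The final state.}
Multiply $A$ on the left by $D^{-1/2}$, and divide $a_j$ by $\sigma_j$. Transform $G$, $P$ and $w_j$ accordingly. Now $D=I$ and $\sigma_j=1$, while $\pi_{jr}$ and $H_{rr}$ are unchanged.

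The characterization of $\Gamma^\sharp a$ gives $w_j=P(a_j-g_j)$. Also
\[
1=w_j^\top(G+\Lambda_j)w_j\ge\sum_r\pi_{jr}.
\]
This proves (P1). Since no move applies, (P2), (P3) and (P5) hold. Finally $\tr H=|\C|+\tr(PG)\le6N$, which is (P4).

\medskip\noindent\textcircled{5} \textbf{The grid and the bit complexity.}
In the rescaled coordinates, if $T'\ne\emptyset$, then
\[
2^{-b}\min_j\sigma_j\le\|x\|\le k2^b\max_j\sigma_j .
\]
The grid consists of the powers of two between $2^{-35}/\beta$ times the left side and the right side. Initially each $\sigma_j^2$ is a ratio of Gram determinants, so its logarithm is polynomially bounded. Each move changes it by a factor of at most $4$. Hence the grid has polynomial length.

For rational data, the vector in move 1 is found by Gaussian elimination. After each move, replace $G$ by a dyadic matrix between $G$ and $G+\varepsilon I$, where $\varepsilon=\theta/(20mn)$. This raises $\Psi$ by at most $m\varepsilon$. Each move enlarges $\Gamma$ by at most a constant factor, because $vv^\top\preceq\Gamma$ in move 1. So all bit lengths stay polynomial.

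The row rescalings are powers of two. The rule uses only the rational numbers $\sigma_j^2$, except in the grid endpoints and in \eqref{dantzig}. The endpoints may be rounded outward. The proofs allow each bound $\lambda\tau$ in \eqref{dantzig} to be replaced by any number in $[\lambda\tau,2\lambda\tau]$, so rational bounds suffice. Convex quadratic programs are solvable exactly in polynomial time \cite{KTK}. The weights of Section \ref{sec:scores} are stored as products of the factors $1+z_j$, and these factors depend only on the rounded weights, the candidate set and the data. \hfill$\blacksquare$

\section{Proof of Lemma \ref{stable}}\label{app:stable}

We have
\[
|B\setminus\Omega|\le|R|+4\|v\|^2/\tau^2\le2^{83}\beta^2,
\]
which gives a). With (P3) and \eqref{good}, it follows that $\eta:=\|H_{BB}\|\le0.05$.

Put $\zeta=H^{1/2}f$ and $u=Hf$. Then
\begin{equation}\label{ubounds}
\|u\|\le\|\zeta\|,\qquad \|u_B\|\le\sqrt\eta\,\|\zeta\|,\qquad \|u\|_\infty\le\sqrt{2\theta}\,\|\zeta\| .
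\end{equation}
The optimality conditions of \eqref{huber} say that $w=P(\m-\hat s^\tau)$ satisfies $w=\psi_\tau(w+\hat s^\tau)$. Here $w=v+f-u$ and $w+\hat s^\tau=v+g-u$. Hence
\begin{equation}\label{fixed}
f=F(v-u),\qquad \supp\hat s^\tau=\{r:|v_r+g_r-u_r|>\tau\},
\end{equation}
where $F(p)=\psi_\tau(p+g)-p$. Each coordinate of $F$ is $1$-Lipschitz. For $r\notin B$, the $r$-th coordinate vanishes whenever $|p_r|\le\tau$.

The vector $F(0)=\psi_\tau(g)$ differs from $\xi^\tau$ only on $R$. So \eqref{params} and \eqref{good} give
\begin{equation}\label{F0}
\|F(0)-\xi^\tau\|\le2\tau\sqrt{2kt}\le\beta\tau/2,\qquad \|H^{1/2}F(0)\|\le\beta\tau/2 .
\end{equation}

Let $\alpha\in(0,1]$ be maximal with $\alpha\|\zeta\|\le2^{43}\beta\tau$. Then $\|\alpha u\|_\infty\le\tau/2$ by \eqref{ubounds}. So $F(v-\alpha u)-F(0)$ is supported on $B$, and its norm is at most $\|v_B\|+\alpha\|u_B\|$. Write
\[
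f=F(0)+\big[F(v-\alpha u)-F(0)\big]+\big[F(v-u)-F(v-\alpha u)\big]
\]
and apply $H^{1/2}$. This yields
\[
\|\zeta\|\le\beta\tau/2+\sqrt\eta\,\|v_B\|+\alpha\eta\|\zeta\|+(1-\alpha)\|\zeta\| .
\]
Therefore
\[
\alpha\|\zeta\|\le\beta\tau+\|v_B\|/4<2^{43}\beta\tau,
\]
which forces $\alpha=1$. Thus $\|u\|_\infty\le\tau/2$ and $\|u_B\|\le\beta\tau/2+0.1\|v_B\|$.

Claim b) now follows from \eqref{fixed}, since $v_r+g_r=q_r$ outside $\Omega$. Claim c) follows from \eqref{F0} and $\|f-F(0)\|\le\|v_B\|+\|u_B\|$. Claim d) holds because $\m-\hat s^\tau-h_0=\xi^\tau$. \hfill$\blacksquare$

\section{Finishing the Proof of Theorem \ref{scores}}\label{app:scores}

\noindent\textcircled{1} \textbf{Property (S2).}
Let $T'=\emptyset$ and assume $\mathcal E$. Then $\|\tm\|_P=0$ and $B_\tau=\Omega$, so Lemma \ref{stable} applies to every $\tau$. By b) and \eqref{good}, $Z$ is empty. By c) and d), $\|h^\tau\|_P\le\beta\tau$, so $\hat\tau$ does not exist. Hence $z=0$.

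Let the columns of $U$ be an orthonormal basis of $\operatorname{span}A_\C$. Let $U_\Omega$ and $U_{\Omega^c}$ be its row submatrices. By (P1), $UU^\top\preceq H$. So each row of $U$ has squared norm at most $2\theta$. Condition on $\Omega$, and suppose $\|H_{\Omega\Omega}\|\le0.03$, so that $U_\Omega^\top U_\Omega\preceq0.03I$. Define
\[
\zeta_\Omega=\sgn(s_\Omega),\qquad
\zeta_{\Omega^c}=-U_{\Omega^c}(U_{\Omega^c}^\top U_{\Omega^c})^{-1}U_\Omega^\top\sgn(s_\Omega).
\]
Then $U^\top\zeta=0$. Each entry of $\zeta_{\Omega^c}$ is a signed sum with variance at most $2\theta\cdot0.03/0.97^2\le\theta$. By Hoeffding's inequality, $\|\zeta_{\Omega^c}\|_\infty<1$ except with probability $2me^{-1/(2\theta)}\le e^{-\ell}/2$.

In that case every nonzero $u\in\operatorname{span}A_\C$ has $u_{\Omega^c}\ne0$, and
\[
\|s-u\|_1\ge\|s\|_1+\langle\zeta_{\Omega^c},u_{\Omega^c}\rangle+\|u_{\Omega^c}\|_1>\|s\|_1 .
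\]
So $\hat y=y$. With \eqref{probE}, the failure probability is at most $e^{-\ell}\le1/(4nL)$.

\medskip\noindent\textcircled{2} \textbf{Setup for (S3).}
Let $T'\ne\emptyset$, and choose units so that $\|x\|=1$. The grid contains $\tau_0$ and $\tau_1=2^9\tau_0$ with
\[
2^{-35}<\beta\tau_0\le2^{-34}.
\]
By \eqref{norm}, $\E\|\tm\|_P^2\le1$. So the event $\mathcal E'=\mathcal E\cap\{\|\tm\|_P\le20\}$ has probability at least $0.99$. On $\mathcal E'$, Lemma \ref{stable} applies to all $\tau\ge\tau_0$.

Define the deterministic quantities
\[
\pi_r=\sum_{j\in T'}x_j^2\pi_{jr},\qquad E=\{r:\pi_r\ge100\tau_0^2\},
\]
and write $\pi(B)=\sum_{r\in B}\pi_r$. Then $\sum_r\pi_r\le1$ and $\E v_r^2\le\pi_r\le\E q_r^2$. We distinguish two cases according to $\pi(E)$.

\medskip\noindent\textcircled{3} \textbf{If $\pi(E)\ge1/2$, the peak test succeeds.}
Some $j\in T'$ has $\pi_j(E)\ge1/2$. By Lemma \ref{pz} with $\gamma=0.04$, each $r\in E$ has $|q_r|\ge2\tau_0$ with probability at least $0.3$. So the fraction of $\pi_j(E)$ carried by such $r$ has mean at least $0.3$. It is therefore at least $0.2$ with probability at least $0.1$.

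If this happens and $\mathcal E'$ holds, Lemma \ref{stable} b) gives
\[
\pi_j(\supp\hat s^{\tau_0})\ge0.1-0.03,
\]
and hence $j\in Z(\tau_0)$.

On $\mathcal E'$, all the sets $\supp\hat s^\tau$ with $\tau\ge\tau_0$ lie in $B_{\tau_0}$. So every $l\in Z(\tau_0)$ has $\pi_l(B_{\tau_0}\setminus\Omega)\ge0.02$. By (P3) and Lemma \ref{stable} a),
\[
\sum_{l\in Z(\tau_0)}c_l\le50\cdot2\theta\,|B_{\tau_0}\setminus\Omega|\le1 .
\]
Thus $Z\supseteq Z(\tau_0)$, and $z_j=1$ with probability at least $0.09$.

\medskip\noindent\textcircled{4} \textbf{If $\pi(E)<1/2$, the correlation test succeeds.}
Let
\[
W=\|\tm\|_P^2-1.1\|v_{B_{\tau_1}}\|^2 .
\]
By \eqref{norm},
\[
\E\|\tm\|_P^2=1-\sum_{r\in R}(\pi_r-\E v_r^2).
\]
The expected contribution of $\Omega$ to $\|v_{B_{\tau_1}}\|^2$ is at most $0.01$, because $\Omega$ is uniform and independent of $v$. By Lemma \ref{pz}, the rows outside $E$ with $|v_r|>\tau_1/2$ contribute at most
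\[
\sum_{r\notin E}\frac{4\,\E v_r^4}{\tau_1^2}\le\sum_{r\notin E}\frac{12\pi_r^2}{\tau_1^2}\le\frac{1200}{2^{18}}<0.005 .
\]
Also $\pi(R\cup E)\le1/2+100\tau_0^2|R|\le0.51$. Therefore
\[
\E W\ge1-1.1\,\big(\pi(R\cup E)+0.015\big)\ge0.4 .
\]
Since $W\le\|\tm\|_P^2$ and $\E\|\tm\|_P^4\le3$, the Cauchy--Schwarz inequality gives
\[
0.4\le0.1+\sqrt{3\Pr\{W\ge0.1\}} .
\]
So $\mathcal E'\cap\{W\ge0.1\}$ has probability at least $0.02$. We work on this event.

Let $\tau\ge\tau_1$, so that $B_\tau\subseteq B_{\tau_1}$. By Lemma \ref{stable} c) and d),
\begin{equation}\label{upper}
\|h^\tau\|_P\le\|h_0\|_P\le42+\beta\tau,
\end{equation}
and
\[
\langle v,h_0\rangle\ge\|\tm\|_P^2-\|v_{B_\tau}\|\big(\beta\tau+1.1\|v_{B_\tau}\|\big)\ge W-20\beta\tau .
\]
Both $h_0$ and $h^\tau$ are feasible, so $|\langle w_j,h^\tau-h_0\rangle|\le3\lambda\tau$, even with the rounding of Appendix \ref{app:precond}. As $\|x\|_1\le\sqrt k$ and $3\lambda\sqrt k\le\beta$,
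\begin{equation}\label{lower}
\langle v,h^\tau\rangle\ge0.1-21\beta\tau .
\end{equation}

We also have $\langle v,h^\tau\rangle\le20\|h^\tau\|_P$. At $\tau=\tau_1$, \eqref{lower} therefore gives
\[
\|h^{\tau_1}\|_P\ge0.004\ge10^5\beta\tau_1 .
\]
So $\hat\tau$ exists and $\hat\tau\ge\tau_1$. By \eqref{upper} and the definition of $\hat\tau$, we get $\beta\hat\tau\le0.0005$. Thus $\|h\|_P\le43$ and $\langle v,h\rangle\ge0.08$. Since $v=\sum_{j\in T'}x_jw_j$ and $\|x\|=1$,
\[
\sum_{j\in T'}z_j\ge\frac{\langle v,h\rangle^2}{\|h\|_P^2}\ge\Big(\frac{0.08}{43}\Big)^2>10^{-6}.
\]
This proves (S3). \hfill$\blacksquare$

\section{Proof of Theorem \ref{gauss}}\label{app:gauss}

By Theorem \ref{reduction}, it suffices to give a scoring rule. Take $C$ large. Almost surely, any $4N$ columns of $A$ are independent.

\medskip\noindent\textcircled{1} \textbf{Preconditioning.}
Draw a Haar orthogonal matrix $O$. Run Appendix \ref{app:precond} on $OA$ using only moves 1 and 3, and rotate the result back. Here $D=\Lambda_j=I$ throughout, so the lower bound on $\Psi$ holds without deleting any rows. After normalizing the columns, we obtain (P1), (P2) and (P4), with $w_j=Pa_j$ and $\|a_j\|_P=1$.

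Let $\mathcal U_0$ be the span of the eigenvectors of $H$ with eigenvalue above $1/2$. It contains $\operatorname{span}A_\C$ and has dimension at most $12N$. Put $\mathcal U=\mathcal U_0+\operatorname{span}(Ay)$. The matrix $OA$ is independent of $O$. Hence, given $OA$ and $y$, the subspace $\mathcal U$ is uniformly distributed among subspaces of its dimension.

We use Dvoretzky's theorem for $\ell_1$ \cite{FLM}. It provides an absolute $c_1>0$ such that a uniform subspace of dimension at most $c_1m$ satisfies, with probability at least $1-2e^{-c_1m}$,
\begin{equation}\label{dvor}
\|u\|_1\ge0.7\sqrt m\,\|u\|\quad\text{for all of its elements }u .
\end{equation}
So \eqref{dvor} holds on $\mathcal U$ except with probability $\min\{0.01,1/(4nL)\}$. Assume that it holds.

\medskip\noindent\textcircled{2} \textbf{The rule.}
Let $\hat u$ minimize $\|\m-u\|_1$ over $\mathcal U_0$. Let $\zeta\perp\mathcal U_0$ be a subgradient of $\|\cdot\|_1$ at $\m-\hat u$.

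If $\hat u\in\operatorname{span}A_\C$ and $\|\m-\hat u\|_0\le m/100$, return $z=0$ and the coefficient vector of $\hat u$. Otherwise return $\hat y=0$, and let $z_j$ be the average of $\langle w_j,h\rangle^2/\|h\|_P^2$ over $h\in\{\hat u,P^+\zeta\}$. Here $P^+$ is the pseudoinverse and $0/0=0$. Property (S1) follows from (P2).

\medskip\noindent\textcircled{3} \textbf{Properties (S2) and (S3).}
The vector $u=Ay-\hat u$ lies in $\mathcal U$ and agrees with $\m-\hat u$ outside $\Omega$. Since $\|u_\Omega\|_1\le0.1\sqrt m\|u\|$,
\begin{equation}\label{dual}
\langle\zeta,Ay\rangle=\langle\zeta,u\rangle\ge\|u\|_1-2\|u_\Omega\|_1\ge\tfrac12\sqrt m\,\|u\| .
\end{equation}
If $\supp y\subseteq\C$, the left side is zero. Then $u=0$, and (S2) follows.

Now let $\supp y\not\subseteq\C$. The first branch of the rule cannot be taken. Otherwise $\|u\|_0\le m/50$, so $u=0$ by \eqref{dvor}, and $Ay\in\operatorname{span}A_\C$. This contradicts the independence of the columns.

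If $\|u\|<\frac12\|Ay\|_P$, the squared cosine between $Ay$ and $\hat u$ in the metric $P$ is at least $3/4$. Otherwise, \eqref{dual} and $\|P^+\zeta\|_P^2\le2m$ show that the squared cosine between $Ay$ and $P^+\zeta$ is at least $1/32$. Normalize so that $\|x\|=1$. In either case, the Cauchy--Schwarz inequality gives
\[
\sum_{j\in T'}z_j\ge\|Ay\|_P^2/64 .
\]
The preconditioner does not depend on the signs of $y$. So by Lemma \ref{pz}, $\|Ay\|_P^2\ge1/2$ with probability at least $1/12$. Since $1/12-0.01>1/50$, (S3) follows. \hfill$\blacksquare$

\section{Proof of Corollary \ref{cor}}\label{app:cor}

Put $d=\lceil Ck^2\ell\rceil$, and replace $K$ by $\min\{K,n\}$.

In case a), the image of a nonzero $K$-sparse vector has fewer than $K$ zero entries. So Assumption \ref{a:dist} holds.

In case b), suppose that Assumption \ref{a:dist} fails for $A_i$. Then there is a set $J$ of $K$ columns and a proper subspace of $\R^J$ that contains all but fewer than $d$ of the rows restricted to $J$. This subspace can be taken to be spanned by fewer than $K$ of those rows.

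Fix $i$, $J$ and the spanning rows. Each other row lies outside the subspace with probability at least $p$, independently. Chernoff's bound and a union bound give a failure probability of at most
\[
L\,n^Km^Ke^{-pm/16}\le1/n .
\]
If the errors have fixed supports and magnitudes, permute the measurements of each channel uniformly at random. The rows are i.i.d., so the permuted matrix is independent of the permutation. The permuted errors satisfy Assumption \ref{a:err}.

In case c), every $h$ satisfies $h=\E[\Sigma_i^{-1}a\,\langle a,h\rangle]$. For $K$-sparse $h$ this gives
\[
\|h\|_\infty\le\mu K\|h\|_\infty\Pr\{\langle a,h\rangle\ne0\}.
\]
So case b) applies with $p=1/(\mu K)$. \hfill$\blacksquare$

\end{document}
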